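# Lifshitz tails on the Bethe lattice for arbitrary bounded disorder: a variational approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the edge of the density of states of Anderson models with bounded i.i.d. site and bond disorder, on the Bethe lattice and on unimodular Galton–Watson trees of bounded degree (maximal degree at least three). Assuming only that the model is not deterministic, we prove that the logarithm of the tail is given, up to constant factors, by a one-dimensional variational problem. We deduce a necessary and sufficient condition on the disorder for the doubly exponential law conjectured by Bapst and Semerjian. For thinner distributions with regular asymptotics we determine the crossover to a single-site regime. At the threshold, the number $\pi$ in that law is replaced by the first zero of a Bessel function.

## I. Introduction

A particle in a random medium reaches the edge of its spectrum only in regions where the disorder is unusually favourable. Lifshitz [1] understood that the rarity of these regions makes the density of states vanish with an essential singularity. In finite dimension the form of the singularity is known to depend on the law of the disorder [2,3]. The tail is a collective effect if the extreme values have enough weight. For very thin laws it is governed by the large deviations of a single site.

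On the Bethe lattice of degree $k+1$ the tail is doubly exponential. Let $N$ be the integrated density of states and $E_+$ the upper edge of the spectrum. The heuristic argument of [4] predicts

$$\ln|\ln(1-N(E_+-\delta))|\sim \pi k^{1/4}(\ln k)\,\delta^{-1/2}\qquad(\delta\to0).\tag{1}$$

Bapst and Semerjian [5] approached (1) through the moments of the density of states. They treated site and bond disorder separately, under hypotheses called (D2) and (OD2) that exclude thin laws. They proved the lower bound on $1-N$ corresponding to (1). Their upper bound has any exponent below $1/2$ in place of $1/2$, and rests on an unproved combinatorial estimate. They left open the case of thin laws, and proposed an extension to random graphs with bounded degrees.

The exponent $1/2$ was known for subcritical percolation [6]. Hoecker-Escuti and Schumacher [7] later proved it for site disorder that is not too thin, without identifying the constant in (1). Related results concern Poissonian obstacles in hyperbolic space [8] and the Laplacian of sparse Erdős–Rényi graphs near zero [9].

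We remove here every hypothesis on the shape of the laws, keeping only boundedness and independence. Site disorder, bond disorder and bounded random degrees may be present together. We determine $\ln(1-N)$ itself up to constant factors, which for arbitrary laws yields an exact criterion for (1). Under the hypotheses of [5] it gives (1) with an error $O(1)$.

The proof uses the cavity recursion [10] to extract a small region responsible for a large eigenvalue. A Peierls argument shows that such regions are rare. We pass from their density to $N$ by comparing von Neumann dimensions, a tool used on random graphs in [11,12]. The reduction to one dimension adapts a rearrangement inequality of Pruss [13] to weighted edges. Radial trial states already appear in [4,5].

Section II defines the models and states the results. Section III collects the tools. The variational bounds are proved in Sec. IV and their consequences in Sec. V, and Sec. VI concludes. Two deterministic lemmas are proved in the Appendices.

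## II. Definitions and results

### A. Anderson models on infinite trees

Fix $k\ge2$ and a probability law $(p_d)_{1\le d\le k+1}$ with $p_{k+1}>0$. Let $T$ be the unimodular Galton–Watson tree with this degree law. Its root $o$ has $d$ children with probability $p_d$. Every other vertex independently has $d-1$ children with probability $\hat p_d=dp_d/\sum_i ip_i$. The Bethe lattice $\mathbb T_k$ is the case $p_{k+1}=1$. On $\ell^2(T)$ consider

$$(H\varphi)_x=V_x\varphi_x+\sum_{y\sim x}J_{xy}\varphi_y .$$

The $V_x$ and the $J_{xy}=J_{yx}$ are two i.i.d. real families, independent of each other and of $T$. Our standing assumptions are:

- **(H1)** $V$ is bounded with essential supremum $W$, and $|J|$ has essential supremum $1$.
- **(H2)** At least one of the degree, $V$ and $|J|$ is not almost surely constant.

The density of states $\rho$ is the averaged spectral measure of $H$ at $o$. It is also the limiting eigenvalue distribution on random graphs with the given degree law [14]. Put

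$$N(E)=\rho((-\infty,E]),\qquad \Lambda(E)=-\ln(1-N(E)),\qquad E_+=2\sqrt k+W .$$

A diagonal unitary transformation removes the signs of the couplings, so we take $J\ge0$. The lower edge is reached by changing $V$ to $-V$. Constants may depend on $k$ and on the three laws, and $\asymp$ denotes equality up to positive constant factors.

### B. Bounds on the integrated density of states

For $t>0$ define the quantiles

$$v(t)=\inf\{\epsilon\ge0:\mathbb P[V\ge W-\epsilon]\ge e^{-t}\},\qquad s(t)=\inf\{\epsilon\ge0:\mathbb P[J\ge 1-\epsilon]\ge e^{-t}\}.$$

Both are nonincreasing and tend to $0$ at infinity. Write $V(t)=W-v(t)$ and $J(t)=1-s(t)$.

A *profile* is a finite sequence $\mathbf t=(t_0,\dots,t_R)$ of reals $t_r\ge1$. Let $M(\mathbf t)$ be the symmetric tridiagonal matrix with

$$M_{rr}=V(t_r),\qquad M_{r-1,r}=\sqrt k\,J(t_r).$$

With $\lambda(\cdot)$ denoting the largest eigenvalue, set

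$$S(E)=\inf\Big\{\sum_{r=0}^R k^rt_r:\ \lambda(M(\mathbf t))>E\Big\}.$$

We call the sum the *cost* of the profile. Long constant profiles show that $S(E)<\infty$ for $E<E_+$. Since $\lambda(M(\mathbf t))\le W+2\sqrt k\cos\frac{\pi}{R+2}$, we have $S(E)\to\infty$ as $E\uparrow E_+$.

**Theorem 1.** *Under (H1–H2) there are $C<\infty$ and $E_0<E_+$ such that*

$$e^{-CS(E)}\le 1-N(E)\le e^{-S(E)/C}\qquad(E_0<E<E_+).$$

At a small loss, the optimization can be dispensed with. Let $\lambda_n=\lambda(M(k^n,k^{n-1},\dots,1))$. These are the largest eigenvalues of the truncations of a single half-line Jacobi matrix, so $\lambda_n$ is nondecreasing, and it tends to $E_+$. Let $\ell(E)=\min\{n:\lambda_n>E\}$.

**Theorem 2.** *Under (H1–H2), $k^{\ell-1}\le S(E)\le(\ell+1)k^{\ell}$ for $E$ close to $E_+$, where $\ell=\ell(E)$. In particular $\log_k\Lambda(E)=\ell+O(\ln\ell)$.*

### C. From the collective to the single-site regime

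The two kinds of disorder combine into a nonincreasing effective potential

$$\omega(y)=k^{-1/2}v(k^y)+2s(k^y),\qquad y\ge0 .$$

Put

$$\delta=E_+-E,\qquad L=\pi k^{1/4}\delta^{-1/2},\qquad B(L)=\frac{L^2}{\pi^2}\int_0^L\omega(y)\sin^2\frac{\pi y}{L}\,dy .$$

In this notation (1) reads $\log_k\Lambda\sim L$.

**Theorem 3.** *Assume (H1–H2) and let $\delta\to0$.*

*(a) The law (1) holds if and only if $y^2\omega(y)\to0$ as $y\to\infty$.*

*(b) $\Lambda\asymp k^L$ if and only if $\int_0^\infty y^2\omega(y)\,dy<\infty$. If $y^2\omega(y)\to0$ but the integral diverges, then $\log_k\Lambda=L+(1+o(1))B(L)$.*

*(c) If $y^2\omega(y)\to\beta\in[0,\infty)$, then $\log_k\Lambda\sim(z_\nu/\pi)L$. Here $z_\nu$ is the first positive zero of the Bessel function of order $\nu=\sqrt{\beta+1/4}$.*

*(d) If $\omega(y)=\beta y^{-\alpha}+o(y^{-2(\alpha+1)/3})$ with $\beta>0$ and $0<\alpha<2$, then*

$$\log_k\Lambda=y_*+(z_{\rm A}+o(1))\Big(\frac{y_*^{\alpha+1}}{\alpha\beta}\Big)^{1/3},\qquad y_*=\Big(\frac{\beta\sqrt k}{\delta}\Big)^{1/\alpha},$$

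*where $-z_{\rm A}=-2.338\ldots$ is the first zero of the Airy function.*

The criteria can be read directly on the laws. Let $h(\epsilon)$ be the larger of $-\ln\mathbb P[V\ge W-\epsilon]$ and $-\ln\mathbb P[J\ge1-\epsilon]$. Then $\max(v(t),s(t))>\epsilon$ exactly when $t<h(\epsilon)$. The conditions in (a) and (b) are therefore equivalent, respectively, to

$$\lim_{\epsilon\to0}\sqrt\epsilon\,\ln^+h(\epsilon)=0,\qquad \int_0^1(\ln^+h(\epsilon))^3\,d\epsilon<\infty .$$

The hypotheses of [5] imply $\ln^+h(\epsilon)=O(\epsilon^{-1/4})$, so they give $\Lambda\asymp k^L$. The same conclusion holds for bond percolation with any parameter in $(0,1)$, and for the adjacency operator of $T$ whenever the degree is not constant.

As an example, take $J=1$ and $\mathbb P[V\ge W-\epsilon]=\exp(-e^{b\epsilon^{-a}})$ for small $\epsilon$, with $a,b>0$. Then $\omega(y)=\beta y^{-1/a}$ for large $y$, where $\beta=k^{-1/2}(b/\ln k)^{1/a}$. Theorem 3 gives five regimes.

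| Range | $\log_k\Lambda$ |
|---|---|
| $a<1/3$ | $L+O(1)$ |
| $a=1/3$ | $L+(\beta+o(1))\ln L$ |
| $1/3<a<1/2$ | $L+\big(\beta\pi^{-2}\int_0^1x^{-1/a}\sin^2(\pi x)\,dx+o(1)\big)L^{3-1/a}$ |
| $a=1/2$ | $(z_\nu/\pi+o(1))L$ |
| $a>1/2$ | $b\,\delta^{-a}/\ln k$, plus a positive term of order $\delta^{-(1+a)/3}$ |

In the last line the leading term is $\log_kh(\delta)$, the value for a single site.

### D. Moments of the density of states

Let $u_n=\int E^n\,d\rho(E)$.

**Corollary.** *Assume (H1–H2), $V\ge0$ and $y^2\omega(y)\to\beta<\infty$. Then as $n\to\infty$, through even values if $W=0$,*

$$\frac1n\ln u_n=\ln E_+-(1+o(1))\frac{\sqrt k}{E_+}\Big(\frac{z_\nu\ln k}{\ln n}\Big)^2 .$$

For $\beta=0$ one has $z_{1/2}=\pi$, and this is the conjecture of [5] for both kinds of disorder.

## III. Counting states on a tree

### A. Labelled trees

If $X$ is exponential with mean one, then $V(X)$ and $J(X)$ have the laws of $V$ and $J$. We thus generate the disorder from independent exponential *labels* $X_x$ and $X_e$ on the vertices and edges.

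Any finite tree $F$ with positive labels defines a matrix $H_F$ in the same way. We write $\lambda(F)$ for its largest eigenvalue, and define its *weight* as

$$w(F)=\sum_{x\in F}(1+X_x)+\sum_{e\subset F}X_e .$$

Subsets of $T$ inherit their labels. By the Perron–Frobenius theorem, $\lambda$ cannot decrease when an entry is increased or vertices are added. The adjacency matrix of a tree with degrees at most $k+1$ has norm at most $2\sqrt k$, so $\lambda(F)\le E_+$ for such trees.

### B. Comparison of dimensions

The tree $T$, with any i.i.d. labels, satisfies the mass transport principle [11]:

$$\mathbb E\sum_xf(T,o,x)=\mathbb E\sum_xf(T,x,o)$$

for every measurable $f\ge0$ invariant under isomorphisms of labelled trees. Call a bounded operator *covariant* if its matrix elements are measurable functions with this invariance. Write $\operatorname{Tr}Q=\mathbb E\,Q_{oo}$. The following fact is standard.

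**Lemma 1.** *Let $P,Q$ be covariant orthogonal projections. If $Q$ is almost surely injective on the range of $P$, then $\operatorname{Tr}P\le\operatorname{Tr}Q$.*

*Proof.* The partial isometry $U$ in the polar decomposition of $QP$ is covariant, with $U^*U=P$ and $UU^*\le Q$. Mass transport gives $\mathbb E\sum_x|U_{xo}|^2=\mathbb E\sum_x|U_{ox}|^2$, that is, $\operatorname{Tr}U^*U=\operatorname{Tr}UU^*$. ∎

We shall use it with $P_E=\mathbf 1_{(E,\infty)}(H)$, whose trace is $1-N(E)$.

### C. A recursive computation

On a finite rooted labelled tree $F$, define from the leaves upwards

$$\gamma_x=\Big[\frac{E-V_x}{\sqrt k}-\frac1k\sum_{y\text{ child of }x}J_{xy}^2\gamma_y\Big]^{-1}.\tag{2}$$

We set $\gamma_x=\infty$ if the bracket is nonpositive or if some child has value $\infty$. The right side is nondecreasing in $V_x$, $J_{xy}$ and $\gamma_y$.

The brackets are the pivots of Gaussian elimination for $(E-H_F)/\sqrt k$. Hence

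$$\gamma_{\rm root}=\infty\iff\lambda(F)\ge E.\tag{3}$$

Consider the $k$-ary tree of depth $R$ in which the vertices at depth $r$, and the edges to their parents, have label $t_r$. Its pivots are those of $(E-M(\mathbf t))/\sqrt k$. Its largest eigenvalue is therefore $\lambda(M(\mathbf t))$.

## IV. Proof of Theorem 1

### A. Lower bound

Take a profile with $\lambda(M(\mathbf t))>E$ and cost at most $2S$, where $S=S(E)$. Let $\mathcal C$ be the set of vertices $x$ whose ball of radius $R$ has largest eigenvalue above $E$.

We have $o\in\mathcal C$ if, for each $r\le R$, all vertices at depth $r$ have degree $k+1$, and they and their parent edges have labels at least $t_r$. There are at most $2k^r$ such vertices, and $\hat p_{k+1}\ge p_{k+1}$. Thus

$$\mathbb P[o\in\mathcal C]\ge\exp\big[-4(2+|\ln p_{k+1}|)S\big].$$

Give the vertices additional independent uniform marks. Let $\mathcal C'$ consist of those $x\in\mathcal C$ whose mark is the smallest within distance $2R+1$. A ball of this radius has at most $3k^{2R+1}\le12kS^2$ vertices. Hence

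$$\mathbb P[o\in\mathcal C']\ge\mathbb P[o\in\mathcal C]/(12kS^2).$$

The balls of radius $R$ centred on $\mathcal C'$ are disjoint, and no edge joins two of them. Let $Q$ be the sum, over these balls, of the projections on their top eigenspaces. Mass transport gives $\operatorname{Tr}Q\ge\mathbb P[o\in\mathcal C']$.

Every nonzero $\varphi$ in the range of $Q$ satisfies $\langle\varphi,H\varphi\rangle>E\|\varphi\|^2$, so $P_E\varphi\ne0$. Lemma 1 yields $1-N(E)\ge\operatorname{Tr}Q\ge e^{-CS}$.

### B. Upper bound

We shall delete a sparse set of vertices so that no spectrum remains above $E$. The link with $S(E)$ is the following lemma, proved in Appendix A.

**Lemma 2.** *If a finite labelled tree $F$ with degrees at most $k+1$ has $\lambda(F)>E>W$, then $S(E)\le 2k^2(2k+1)\,w(F)$.*

**Choice of the constants.** By (H2) we can fix $\epsilon\in(0,1/2]$ with

$$q=\hat p_{k+1}\,\mathbb P[V\ge W-\epsilon]\,\mathbb P[J\ge1-\epsilon]<1 .$$

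Next fix an integer $r\ge1$ with $3\cdot2^{k+1}q^{k^r/2}\le1/2$. Put

$$c=\epsilon(4k)^{-r-1},\qquad E_0=E_+-c\sqrt k,$$

and assume $E_0<E<E_+$ from now on.

Finally fix $t_*\ge1$ so large that $\zeta=k^{-1/2}v(t_*)+3(1-J(t_*)^2)\le c^2/24$. Consider the nondecreasing map

$$f(\gamma)=\big[2+k^{-1/2}v(t_*)-J(t_*)^2\gamma\big]^{-1},$$

with the same convention as in (2). At any energy at most $E_+$, it bounds (2) from below at a vertex with $k$ children of value $\gamma$, when the vertex and these $k$ edges have label $t_*$.

For $\gamma\ge3$ we have $f(\gamma)=\infty$. For $\gamma\in[0,3]$ with $|\gamma-1|\ge c/2$, either $f(\gamma)=\infty$ or

$$f(\gamma)-\gamma\ge\frac{(1-\gamma)^2-\zeta\gamma}{2-\gamma+\zeta}\ge\frac{c^2}{24}.$$

Also $J(t_*)^2\ge1-c/2$. There is thus an integer $n_0$ for which the $n_0$-th iterate satisfies

$$J(t_*)^2f^{n_0}(0)\ge1-c,\qquad f^{n_0}(1+c)=\infty.\tag{4}$$

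None of these constants depends on $E$, except that $E$ must lie in $(E_0,E_+)$.

**Witnesses.** Root $T$ at a vertex $x$. Call $z\neq x$ *good* if it has degree $k+1$, if $V_z\ge W-\epsilon$, and if its parent edge has $J\ge1-\epsilon$. A *witness at $x$* is a finite connected set $A\ni x$ such that:

1. every $y\in A\setminus\{x\}$ has $k^r$ descendants $r$ generations below it, and all of them are good;
2. $w(A)\ge S(E)/C_1$.

The constant $C_1$, independent of $E$, is fixed below. Let $D$ be the set of vertices at which there is a witness.

**Every finite connected $F\subset T$ with $\lambda(F)>E$ meets $D$.** Root $F$ at a leaf, so that each vertex has at most $k$ children. Run (2) at the energy $E'=\lambda(F)$.

By (3) the root has value $\infty$. So there is a vertex $x$ with $\gamma_x>1+c$ whose strict descendants all have values at most $1+c$. Let $A$ be the connected component of $x$ in the set formed by $x$ and its descendants of value at least $1-c$. We show that $A$ is a witness at $x$.

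To check property 1, let $z$ be a strict descendant of $x$ with $\gamma_z\ge1-b$, where $c\le b\le(4k)^rc$. Then $1/\gamma_z\le1+2b$. Since $(E'-W)/\sqrt k\ge2-c$, equation (2) gives

$$\frac{W-V_z}{\sqrt k}+\frac1k\sum_{i=1}^k\big(1+c-J_i^2\gamma_i\big)\le2b+2c\le4b .$$

The sum runs over the children of $z$ in $F$, and a missing child counts as $J_i^2\gamma_i=0$. All terms are nonnegative, and $4kb\le\epsilon<1$. It follows that $z$ has $k$ children in $F$, and that

$$W-V_z\le4kb,\qquad \gamma_i\ge1-4kb,\qquad J_i\ge1-4kb .$$

Start from $y\in A\setminus\{x\}$ and apply this with $b=(4k)^jc$ in generations $j=0,\dots,r$ below $y$. This proves property 1.

To check property 2, we complete $A$ into a tree to which Lemma 2 applies. Each child $y\notin A$ of a vertex of $A$ has $\gamma_y<1-c$. Replace its branch by a complete $k$-ary tree with $n_0$ generations. Give the label $t_*$ to all new vertices and edges, including the attaching edge. By the first part of (4), the resulting tree $A'$ still has a value above $1+c$ at $x$.

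Next place $k^{n_0}$ copies of $A'$ at depth $n_0$ of a $k$-ary tree whose other vertices and edges have label $t_*$. Call the result $F'$. By the second part of (4) its root has value $\infty$, so $\lambda(F')\ge E'>E$.

The degrees of $F'$ are at most $k+1$. Since $w(A)\ge|A|$, we have $w(F')\le C'w(A)$, where $C'$ depends only on $k,n_0,t_*$. Lemma 2 gives property 2 with $C_1=2k^2(2k+1)C'$. Hence $x\in D$.

**The set $D$ is sparse.** Realize $T$ inside $\mathbb T_k$ by assigning a number of children and labels independently to every vertex of $\mathbb T_k$. There are at most $2^{(k+1)m}$ connected sets $A\ni o$ of size $m$. Indeed such a set is encoded by listing, in breadth-first order, which children of each of its vertices belong to it.

Fix such a set. Distinct vertices have disjoint sets of descendants $r$ generations below them. Property 1 therefore requires $k^r(m-1)$ specified vertices to be good, which has probability at most $q^{k^r(m-1)}$. Moreover $\mathbb E\,e^{w(A)/2}=e^{m/2}2^{2m-1}\le9^m$. The Markov and Cauchy–Schwarz inequalities give

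$$\mathbb P[A\text{ is a witness at }o]\le e^{-S/(4C_1)}\,3^m\,q^{k^r(m-1)/2}.$$

Summing over $A$ and using the choice of $r$, we obtain

$$\mathbb P[o\in D]\le3\cdot2^{k+2}e^{-S/(4C_1)}.\tag{5}$$

**End of the proof.** Let $Q$ be multiplication by $\mathbf 1_D$, which is covariant. Suppose that a nonzero $\varphi$ in the range of $P_E$ has $Q\varphi=0$. Then $\langle\varphi,H\varphi\rangle>E\|\varphi\|^2$. This inequality persists when $\varphi$ is truncated to a large finite subset of $T\setminus D$. Some connected component of that subset has $\lambda>E$, which we have shown to be impossible.

Lemma 1 thus gives $1-N(E)\le\mathbb P[o\in D]$. Since $S(E)\to\infty$, the bound (5) proves Theorem 1, after moving $E_0$ closer to $E_+$. ∎

## V. Proofs for the asymptotic regimes

### A. Proof of Theorem 2

The profile $(k^\ell,\dots,1)$ is admissible and has cost $(\ell+1)k^\ell$. A profile of cost at most $k^{\ell-1}$ has $R\le\ell-1$ and $t_r\le k^{\ell-1-r}$. Its largest eigenvalue is then at most $\lambda_{\ell-1}\le E$, so it is not admissible. Theorem 1 gives the last assertion. ∎

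### B. Proof of Theorem 3

Put $\mu_n=(E_+-\lambda_n)/\sqrt k$. Then $\ell$ is the first $n$ with $\mu_n<\delta/\sqrt k=\pi^2/L^2$.

We need two properties of $B$. It is nondecreasing, because $L\sin(\pi y/L)$ is nondecreasing in $L\ge y$. Also $B(L)/L^3=\pi^{-2}\int_0^1\omega(Lx)\sin^2(\pi x)\,dx$ is nonincreasing. Hence

$$\kappa^3B(L)\le B(\kappa L)\le B(L)\qquad(0<\kappa\le1).\tag{6}$$

Next, use $\sin x\le x$, the bound $\sin x\ge2x/\pi$ on $[0,\pi/2]$, and the monotonicity of $\omega$. They give

$$\frac1{2\pi^2}\int_0^Ly^2\omega(y)\,dy\le B(L)\le\int_0^Ly^2\omega(y)\,dy.\tag{7}$$

The following lemma is proved in Appendix B. Its proof uses only that $v$ and $s$ are nonnegative, nonincreasing and vanish at infinity, with $s\le1$.

**Lemma 3.** *(i) If $y^2\omega(y)\to0$, then for each $\eta>0$ there is $C_\eta$ such that, for large $n$,*

$$\big|n-\pi\mu_n^{-1/2}-B(n)\big|\le\eta B(n)+C_\eta .$$

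*(ii) Under the hypothesis of Theorem 3(c), $n^2\mu_n\to z_\nu^2$.*

*(iii) Under the hypothesis of Theorem 3(d), $\mu_n=\beta n^{-\alpha}+(z_{\rm A}+o(1))\Delta(n)^{-2}$, where $\Delta(y)=(y^{\alpha+1}/(\alpha\beta))^{1/3}$.*

**Parts (c) and (d).** Part (ii) of the lemma gives $\ell\sim z_\nu L/\pi$, and Theorem 2 proves (c).

For (d), take $n=y_*+\xi\Delta(y_*)+O(1)$ with $\xi$ fixed. Part (iii) gives

$$\mu_n-\delta/\sqrt k=(z_{\rm A}-\xi+o(1))\Delta(y_*)^{-2}.$$

Since $\mu_n$ is monotone, $\ell=y_*+(z_{\rm A}+o(1))\Delta(y_*)$. The error $O(\ln\ell)$ in Theorem 2 is $o(\Delta(y_*))$, which proves (d).

**Part (a).** Sufficiency is the case $\beta=0$ of (c). Conversely, suppose that $y^2\omega(y)\ge\beta>0$ along a sequence $y\to\infty$, and let $n=\lfloor y\rfloor$. Replace all entries of the profile $(k^n,\dots,1)$ by $k^n$. This can only raise the eigenvalue, so

$$\mu_n\ge\omega(n)\cos\frac\pi{n+2}+2-2\cos\frac\pi{n+2}\ge\frac{\pi^2+\beta-o(1)}{n^2}.$$

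At $E=\lambda_n$ we have $\ell>n$, hence $\ell/L\ge\sqrt{1+\beta/\pi^2}-o(1)$. By Theorem 2, the law (1) fails.

**Part (b).** Suppose that $y^2\omega(y)\to0$. Then $B(n)=o(n)$ by (7), and $\ell\sim L$. Apply Lemma 3(i) at $n=\ell-1$ and $n=\ell$, and use (6). For every $\eta>0$ we get, with a new constant $C_\eta$,

$$|\ell-L-B(L)|\le\eta B(L)+C_\eta.\tag{8}$$

Since $S\ge k^{\ell-1}$, this bounds $\log_kS$ from below.

For the upper bound, fix $\kappa\in(0,1)$ and use the profiles $t_r=k^{\kappa(n-r)}$, $0\le r\le n$. Their cost is at most $k^n/(1-k^{\kappa-1})$. The argument leading to (8) applies to them with $\omega(y)$ replaced by $\omega(\kappa y)$. This replaces $B(L)$ by $\kappa^{-3}B(\kappa L)\le\kappa^{-3}B(L)$. Therefore

$$L+(1-\eta)B(L)-O(1)\le\log_kS\le L+(1+\eta)\kappa^{-3}B(L)+O(1),$$

where the constants depend on $\eta$ and $\kappa$. By Theorem 1 the same bounds hold for $\log_k\Lambda$. Together with (7), they prove (b) when $y^2\omega(y)\to0$.

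That condition is implied by either side of the equivalence in (b). It follows from convergence of the integral because $\omega$ is monotone, and from $\Lambda\asymp k^L$ by (a). ∎

### C. Proof of the Corollary

We follow Appendix B of [5]. Let $u_n^+=\int_{E>0}E^n\,d\rho$ and $\delta_n=\sqrt k\,(z_\nu\ln k/\ln n)^2$. For fixed $\kappa>0$, put $E=E_+-\kappa\delta_n$. Theorem 3(c) gives $\Lambda(E)=n^{\kappa^{-1/2}+o(1)}$, and

$$E^ne^{-\Lambda(E)}\le u_n^+\le E^n+E_+^ne^{-\Lambda(E)} .$$

Use the left inequality with $\kappa>1$ and the right one with $\kappa<1$, then let $\kappa\to1$. This proves the formula for $u_n^+$.

If $W>0$, negative energies contribute at most $(2\sqrt k)^n$ in absolute value, which is negligible. If $W=0$, then $\rho$ is symmetric and $u_n=2u_n^+$ for even $n$. ∎

## VI. Conclusions

For bounded i.i.d. disorder on these trees, the order of $\ln(1-N)$ is fixed by the maximal degree and the quantiles of the disorder. The rest of the degree law affects only constant factors. The collective law (1) holds up to an exact threshold. In the family of Sec. II C, the single-site cost gives the leading term of $\ln\Lambda$ beyond that threshold.

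We have not determined the constants in Theorem 1, and we make no claim that $\Lambda(E)/S(E)$ converges. Finer results would have to avoid the constant factors lost in the completion of a witness and in its rearrangement.

## Appendix A. Radial rearrangement

We prove Lemma 2. Let $m=|F|$, which is at least $2$ because $\lambda(F)>W$. Let $\psi\ge0$ be a normalized top eigenvector, with values $\psi_1\ge\dots\ge\psi_m$. Number the vertices of $\mathbb T_k$ in breadth-first order from $1$, and let $i^-$ be the parent of $i$. Then $i^-\le a$ exactly when $i\le ka+2$.

**An inequality for edge sets.** The following is a version of Pruss's inequality [13]. For every set $G$ of $n$ edges of $F$,

$$\sum_{xy\in G}\psi_x\psi_y\le\sum_{i=2}^{n+1}\psi_i\psi_{i^-}.\tag{9}$$

Let $e_G(A,A')$ count the ordered pairs $(x,y)\in A\times A'$ with $xy\in G$. Twice the left side of (9) equals

$$\int_0^\infty\!\!\int_0^\infty e_G(\{\psi>\sigma\},\{\psi>\sigma'\})\,d\sigma\,d\sigma',$$

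and the right side has a similar expression. It is thus enough to compare the counts for nested sets $A\subset A'$ of sizes $1\le a\le a'$.

Since $G$ is a forest with $n$ edges and degrees at most $k+1$,

$$e_G(A,A')\le\min(n,a-1)+\min(n,a'-1),\qquad e_G(A,A')\le(k+1)a .$$

For the first $n$ edges of $\mathbb T_k$, and the first $a$ and $a'$ vertices, the count is

$$\min(n,a-1)+\min(n,a'-1,ka+1).$$

If the last minimum is $ka+1$, this equals $(k+1)a$. Otherwise it equals the first bound. This proves (9).

**Reduction to a ball.** Sort the vertex labels of $F$ as $X_1\ge\dots\ge X_m$ and its edge labels as $Y_2\ge\dots\ge Y_m$. Apply (9) to the $n$ edges with largest labels, for each $n$, and sum by parts. Together with the classical rearrangement inequality for the diagonal term, this gives

$$\lambda(F)\le\sum_{i=1}^mV(X_i)\psi_i^2+2\sum_{i=2}^mJ(Y_i)\psi_i\psi_{i^-}.$$

Let $R$ be the depth of vertex $m$, and let $i_r$ be the first vertex at depth $r$. Define the nonincreasing profile

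$$t_0=1+X_1+Y_2,\qquad t_r=1+X_{i_r}+Y_{i_r}\quad(1\le r\le R).$$

Give the label $t_r$ to the vertices at depth $r$ and to their parent edges. By the last inequality, the ball of radius $R$ in $\mathbb T_k$ then has largest eigenvalue at least $E'=\lambda(F)$.

There are at least $k^{r-1}$ vertices at depth $r-1$, and they all precede $i_r$. So $k^r(1+X_{i_r})$ is at most $k$ times the sum of $1+X_i$ over depth $r-1$. The same holds for $k^rY_{i_r}$ and the sum of the $Y_i$ when $r\ge2$. The remaining terms satisfy $t_0\le w(F)$ and $kY_2\le kw(F)$. Hence

$$\sum_{r=0}^Rk^rt_r\le(2k+1)\,w(F).\tag{10}$$

**Removing the extra branch.** The centre of the ball has $k+1$ children instead of $k$. We claim that two extra generations compensate for this, namely that

$$\lambda(M(t_0,t_0,t_0,t_1,\dots,t_R))\ge E'.$$

Run (2) at energy $E'$, and put $g=(E'-V(t_0))/\sqrt k$. The label $t_0$ is the largest one, so $W<E'\le V(t_0)+2\sqrt k\,J(t_0)$. Thus $0<g\le2J(t_0)$.

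If the common value $\gamma$ at depth one is infinite, the claim follows from (3). Otherwise (3), applied to the ball, gives $g\le\frac{k+1}kJ(t_1)^2\gamma$. With only $k$ children, the bracket at the centre is therefore at most $g/(k+1)\le g/3$. One generation higher, the bracket is at most $g-3J(t_0)^2/g\le g/4$. Two generations higher, it is at most $g-4J(t_0)^2/g\le0$. If an infinite value occurs earlier it propagates upwards. In all cases (3) proves the claim.

The extended profile is admissible for $S(E)$. Its cost is at most $1+k+k^2\le2k^2$ times the sum in (10). ∎

## Appendix B. The lowest eigenvalue of the radial problem

We prove Lemma 3. Put $v_j=k^{-1/2}v(k^j)$ and $s_j=s(k^j)$ for $j\ge0$, and $s_{-1}=s_0$. Reverse the order of the indices in $M(k^n,\dots,1)$. Then $\mu_n$ is the minimum, over unit vectors $(\varphi_0,\dots,\varphi_n)$ extended by zero, of

$$\mathcal Q(\varphi)=\|\nabla\varphi\|^2+\mathcal P(\varphi),$$

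where

$$\|\nabla\varphi\|^2=\sum_{j=-1}^n(\varphi_{j+1}-\varphi_j)^2,\qquad \mathcal P(\varphi)=\sum_{j=0}^n(v_j\varphi_j^2+2s_j\varphi_j\varphi_{j+1}).$$

Equivalently,

$$\mathcal Q(\varphi)=\sum_{j=-1}^n(1-s_j)(\varphi_{j+1}-\varphi_j)^2+\sum_{j=0}^nq_j\varphi_j^2,\qquad q_j=v_j+s_j+s_{j-1}.\tag{11}$$

The sequence $q_j$ is nonincreasing, and $\omega(j)\le q_j\le\omega(j-1)$ for $j\ge1$. Decreasing any $v_j$ or $s_j$ cannot increase $\mu_n$, by Perron–Frobenius. We write $m=n+2$.

**Part (i).** The form $\|\nabla\varphi\|^2$ has lowest eigenvalue $\mu^0=\pi^2m^{-2}+O(m^{-4})$, with eigenvector

$$\chi_j=\sqrt{2/m}\,\sin\frac{\pi(j+1)}m .$$

Its second eigenvalue is $(4+o(1))\mu^0$. Define

$$\bar{\mathcal P}(\varphi)=\sum_{j=0}^n\big(v_j\varphi_j^2+s_j\varphi_j^2+s_j\varphi_{j+1}^2\big).$$

By Cauchy–Schwarz, the bilinear form of $\mathcal P$ satisfies $|\mathcal P(\varphi,\xi)|^2\le\bar{\mathcal P}(\varphi)\bar{\mathcal P}(\xi)$.

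We first evaluate both forms at $\chi$. For $y\in[j,j+1]$, each of $\chi_j^2$, $\chi_j\chi_{j+1}$ and $\chi_{j+1}^2$ differs from $(2/m)\sin^2(\pi y/m)$ by $O((j+1)m^{-3})$. Summation by parts gives

$$\sum_{j\le n}(j+1)^2(\omega(j)-\omega(j+1))\le\sum_{j\le n}(2j+1)\omega(j).$$

Consequently both $\mathcal P(\chi)$ and $\bar{\mathcal P}(\chi)$ are of the form

$$\frac{2\pi^2}{m^3}\Big[B(m)+O\Big(1+\sum_{j\le n}(j+1)\omega(j)\Big)\Big].\tag{12}$$

By (7), the error in the bracket is at most $\eta B(m)+C_\eta$ for every $\eta>0$. Since $B(m)=o(m)$, both quantities are $o(\mu^0)$. The trial vector $\chi$ gives $\mu_n\le\mu^0+\mathcal P(\chi)$.

For the lower bound, set $v_j=s_j=0$ for $j<j_0$. This does not increase $\mu_n$, and it changes (12) by $O_{j_0}(m^{-3})$. Hardy's inequality reads

$$\sum_j\frac{\xi_j^2}{(j+1)^2}\le4\|\nabla\xi\|^2 .$$

Since $j^2\omega(j)\to0$, we can choose $j_0$, depending only on $\eta$, so that $(1+\eta^{-1})\bar{\mathcal P}(\xi)\le\frac12\|\nabla\xi\|^2$ for all $\xi$.

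Write a unit vector as $\varphi=a\chi+\xi$ with $\xi\perp\chi$. Then

$$\begin{aligned}\mathcal Q(\varphi)&\ge a^2\big(\mu^0+\mathcal P(\chi)-\eta\bar{\mathcal P}(\chi)\big)+\|\nabla\xi\|^2-(1+\eta^{-1})\bar{\mathcal P}(\xi)\\&\ge a^2\big(\mu^0+\mathcal P(\chi)-\eta\bar{\mathcal P}(\chi)\big)+(2-o(1))\mu^0\|\xi\|^2 .\end{aligned}$$

For large $n$ it follows that $\mu_n\ge\mu^0+\mathcal P(\chi)-\eta\bar{\mathcal P}(\chi)$.

As $\eta$ is arbitrary, we have shown that $\mu_n=\pi^2m^{-2}(1+2B^*/m)$, where $|B^*-B(m)|\le\eta B(m)+C_\eta$ for every $\eta$ and all large $n$. Thus $\pi\mu_n^{-1/2}=m-(1+o(1))B^*$. With (6), this proves (i).

**Parts (ii) and (iii).** Both are continuum limits of (11).

In case (ii), put $x_j=(j+1)/m$. Then $m^2q_j-\beta x_j^{-2}\to0$, uniformly for $x_j$ in compact subsets of $(0,1]$. The limiting form for $m^2\mu_n$ is

$$\int_0^1\big(f'^2+\beta x^{-2}f^2\big)\,dx\qquad\text{on }H^1_0(0,1).$$

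Its minimum over unit vectors is $z_\nu^2$, attained at $\sqrt x$ times the Bessel function of order $\nu$ at $z_\nu x$.

In case (iii), put $\Delta=\Delta(n)$ and $x_j=(n+1-j)/\Delta$. Here $1\ll\Delta\ll n$ and $\Delta^3\alpha\beta n^{-\alpha-1}=1$. The hypothesis on $\omega$ gives

$$\Delta^2(q_j-\beta n^{-\alpha})=x_j+o(1),$$

uniformly for bounded $x_j$. By monotonicity, the left side is at least $K-o(1)$ whenever $x_j\ge K$, for each fixed $K\ge0$. The limiting form for $\Delta^2(\mu_n-\beta n^{-\alpha})$ is

$$\int_0^\infty\big(f'^2+xf^2\big)\,dx,\qquad f(0)=0 .$$

Its minimum is $z_{\rm A}$, attained at $\mathrm{Ai}(x-z_{\rm A})$.

To bound the upper limits, insert $\varphi_j=f(x_j)$ in (11), with $f$ smooth and compactly supported in the open interval, and pass to the limit in the Riemann sums. Such functions are dense in the form domains. In case (ii) this follows from Hardy's inequality.

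To bound the lower limits, fix $\eta\in(0,1)$ and replace $s_j$ by $\min(s_j,\eta)$. This does not increase $\mu_n$. It changes only finitely many $q_j$, preserves their monotonicity, and makes all coefficients $1-s_j$ at least $1-\eta$.

Interpolate the minimizers linearly between the points $x_j$, and normalize them in $L^2$. The rescaled potentials are bounded below, and the rescaled minima are bounded above. The interpolants are therefore bounded in $H^1$. In case (iii) their mass on $\{x\ge K\}$ is also $O(1/K)+o(1)$.

A subsequence thus converges weakly in $H^1$, locally uniformly and strongly in $L^2$, to a unit vector satisfying the Dirichlet conditions. By lower semicontinuity and Fatou's lemma, the lower limit of the rescaled minima is at least $1-\eta$ times the minimum of the limiting form. Letting $\eta\to0$ completes the proof. ∎
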